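\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ao}{\alpha_{\mathrm{o}}}
\newcommand{\aext}{\alpha_{\mathrm{e}}}

\begin{document}

\title{Sharper Bounds and New Codes\\ for Multi-Version Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $v$ versions of a message stored on $n$ servers and read from any $c$ of them. When the latest common version must be returned and $n>c$, we prove that the optimal storage cost is exactly $\min\{1,(vc-v+1)/c^2\}$. For the extended problem, in which a later version may be returned instead, we give codes that improve on those of Wang and Cadambe, by a factor approaching two when $v=c+1$. These codes beat replication whenever $v\le 1.69c-3$. Conversely, for long messages, no code beats replication when $c\ge2$, $n\ge 2c-1$ and $v\ge 8(c-1)$, and no causal code that encodes the versions separately does so when $v>1.7c$.
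\end{abstract}

\section{Introduction}
In the multi-version coding problem of Wang and Cadambe~\cite{WangC14a}, versions $W_1,\ldots,W_v$ of a message, each an arbitrary string of $B$ bits, are sent to $n$ servers. Each server receives some subset of $[v]=\{1,\ldots,v\}$, called its \emph{profile}. Server $s$ with profile $p$ stores a function $X_s^p$ of $W_p=(W_i)_{i\in p}$. The \emph{storage cost} is the least $\alpha$ such that every $X_s^p$ takes at most $2^{\alpha B}$ values. A reader contacts any $c$ servers and learns their profiles and contents.

Suppose that the $c$ profiles have a common element, and let $j$ be the largest one. In the \emph{original problem}, the reader must return $W_j$. In the \emph{extended problem}~\cite{WangC14b,WangC18}, it must return the value of $W_i$ for some $i\ge j$, where $i$ may depend on the messages. We call $\alpha$ \emph{achievable} if some sequence of codes with $B\to\infty$ has costs converging to at most $\alpha$. We write $\ao$ and $\aext$ for the infimum of the achievable values in the two problems. Replication, in which a server keeps its latest version in full, shows that $\aext\le\ao\le1$.

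For the original problem, the bound $\ao\ge1-(1-1/c)^v$ was proved in~\cite{WangC14a}. Khabbazian~\cite{Khab15} then showed that, for $n>c$,
\begin{equation}\label{eq:old}
\min\Big\{1,\frac{v}{c+1}\Big\}\le\ao\le\min\Big\{1,\frac{vc-v+1}{c^2}\Big\}.
\end{equation}
These results leave a gap whenever $3\le v\le c$. For the extended problem, the lower bound $v/(c+v-1)$ appears in~\cite{Khab15}, and is proved for arbitrary codes with $n\ge c+v-1$ in~\cite[Theorem~2]{WangC18}. The best construction we know of~\cite[Theorem~1]{WangC18} has cost
\begin{equation}\label{eq:wc}
\max\Big\{\frac1t,\ \frac vc-\frac{v-1}{tc}\Big\},\qquad
t=\begin{cases}
\lceil\frac{c-1}{v}\rceil+1&\text{if }c\ge(v-1)^2,\\
\lceil\frac{c}{v-1}\rceil&\text{otherwise.}
\end{cases}
\end{equation}
The two bounds meet when $v$ divides $c-1$, but elsewhere their ratio can approach two. In particular, for $v>c\ge2$ the construction costs as much as replication, while the lower bound stays below one for every $v$. Later work has treated correlated versions~\cite{AliC17} and servers with side information~\cite{AliCLT18}.

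In this work, we first solve the original problem for all $n>c$. We show that the upper bound in~\eqref{eq:old} is exact, even among nonlinear codes that mix different versions (Proposition~\ref{prop:exact}).

We then improve both bounds for the extended problem, with $c\ge2$. Proposition~\ref{prop:block} gives codes whose cost exceeds $v/(c+v-1)$ by at most $2v^3/(c-1)^3$. They reduce the cost at $v=c+1$ from $1$ to $\frac12+O(1/c)$, and they beat replication for all $v\le1.69c-3$. Proposition~\ref{prop:rep} shows that $\aext=1$ when $v\ge8(c-1)$ and $n\ge2c-1$. Finally, Proposition~\ref{prop:sep} lowers this threshold to $1.7c$ for causal codes that encode the versions separately. This class contains the construction~\eqref{eq:wc} as well as ours.

\section{Lower Bound}
Throughout, entropies are measured in units of $B$ bits.

\begin{proposition}\label{prop:exact}
Let $n>c$. For every $B$, every code for the original problem has storage cost at least $\min\{1,(vc-v+1)/c^2\}$. Consequently,
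\[
\ao=\min\Big\{1,\frac{vc-v+1}{c^2}\Big\}.
\]
\end{proposition}

We start from the profiles used in~\cite{Khab15}, in which different servers miss different versions. The new step is to keep one server as a spare, and to let it take the profile of each of the others in turn.

\begin{proof}
The bound equals one at $v=c+1$, and further versions can be ignored, so assume $v\le c+1$. Let the versions be independent and uniform, and let $\alpha$ be the storage cost. For $2\le k\le c+1$, put $p_k=[v]\setminus\{k\}$; thus $p_k=[v]$ if $k>v$. For a permutation $\pi$ of the servers $1,\ldots,c+1$, define
\[
Y_k=X_{\pi(k)}^{p_k},\qquad Z_k=X_{\pi(1)}^{p_k},\qquad Y=(Y_2,\ldots,Y_{c+1}),
\]
and let $D=H(W_{[v]}\mid Y)=v-H(Y)$. The only version common to $p_2,\ldots,p_{c+1}$ is version~$1$. Hence $Y$ determines $W_1$, and
\begin{equation}\label{eq:y}
H(Y\mid W_1)=v-1-D.
\end{equation}

Fix $k$, and let $j\in p_k$ with $j\ge2$. The variables $Z_k$ and $Y_l$, $l\ne j$, are stored on $c$ distinct servers. Their profiles are the sets $p_l$, $l\ne j$, with $p_k$ occurring twice. The common versions are $1$ and $j$, so these variables determine $W_j$. It follows that $(Y,Z_k)$ determines all of $W_{p_k}$, and so
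\[
H(Z_k\mid Y)\ge H(W_{p_k}\mid Y)=D-d_k,
\]
where $d_k=H(W_k\mid Y,W_{p_k})$ for $k\le v$, and $d_k=0$ for $k>v$. As in the proof of Han's inequality~\cite{Han78}, the chain rule gives
\[
\sum_{k=2}^{c+1}d_k\le\sum_{k=2}^{v}H(W_k\mid Y,W_1,\ldots,W_{k-1})=D.
\]
Since $Y$ determines $W_1$, we obtain
\begin{equation}\label{eq:z}
(c-1)D\le\sum_{k=2}^{c+1}H(Z_k\mid Y)\le\sum_{k=2}^{c+1}H(Z_k\mid W_1,Y_2,\ldots,Y_{k-1}).
\end{equation}

Now average over all permutations $\pi$, and let $\bar D$ be the average of $D$. Exchanging $\pi(1)$ and $\pi(k)$ turns $Z_k$ into $Y_k$ and leaves $Y_2,\ldots,Y_{k-1}$ unchanged. The right side of~\eqref{eq:z} therefore has the same average as
\[
\sum_{k=2}^{c+1}H(Y_k\mid W_1,Y_2,\ldots,Y_{k-1})=H(Y\mid W_1).
\]
By~\eqref{eq:y}, $(c-1)\bar D\le v-1-\bar D$, that is, $\bar D\le(v-1)/c$. Finally, $c\alpha\ge H(Y)=v-D$ for every $\pi$, so $c\alpha\ge v-(v-1)/c$.

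The matching upper bound is~\eqref{eq:old}; it is also recovered in the next section.
\end{proof}

\section{Simple Block Algorithms}
\subsection{The Algorithm}
Following~\cite{WangC18}, we call a code \emph{causal} if $X_s^p$ is a function of $X_s^{p\setminus\{j\}}$ and $W_j$ whenever $j\in p$. A server can then update its content as the versions arrive, in any order. We call a code \emph{separate} if $X_s^p$ is a tuple with one component for each $i\in p$, and that component is a function of $W_i$ alone.

The codes for the extended problem in~\cite{Khab15,WangC18} store a fixed fraction of the latest version received. We divide the versions into blocks and apply this rule within each block, with a fraction that depends on the block. Unused space goes to version~$1$, as in~\cite{WangC18} and in the second algorithm of~\cite{Khab15}.

\begin{proposition}\label{prop:block}
Let $n\ge c$. Partition $\{2,\ldots,v\}$ into blocks $V_1,\ldots,V_r$, possibly empty, and let $t_1,\ldots,t_r$ be positive integers with $|V_k|(t_k-1)\le c-1$ for all $k$. Then separate causal codes for the extended problem achieve
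\begin{equation}\label{eq:block}
\alpha=\max\Big\{\sum_{k=1}^r\frac1{t_k},\ \ \frac1c\Big(v-\sum_{k=1}^r\frac{|V_k|}{t_k}\Big)\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Note that $\alpha\ge1/c$. Choose $N$ such that $\alpha N$ and all $N/t_k$ are integers. Split each version into $N$ symbols of a sufficiently large field of characteristic two, and encode it with an $(n\alpha N,N)$ MDS code. Reserve $\alpha N$ coded symbols for each server. To store an \emph{amount} $x$ of a version, a server stores the first $xN$ of its symbols. A version can be decoded whenever the amounts on the contacted servers sum to at least one.

For each block $V_k$ that meets its profile, a server stores the amount $1/t_k$ of the latest version it has received in $V_k$. These amounts sum to at most $\alpha$. If it has received version~$1$, it uses the rest of its space $\alpha$ for that version. An arrival never increases the amount assigned to a version received before, so the code is causal.

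Consider $c$ servers with latest common version $j$. If $j\in V_k$, each of them stores the amount $1/t_k$ of a version $i\in V_k$ with $i\ge j$. Since $c>|V_k|(t_k-1)$, one such version is stored by at least $t_k$ of them, and can be decoded.

If $j=1$, we are done unless, for every $k$, each version in $V_k$ is stored by at most $t_k-1$ of the servers. In that case, the total amount of version~$1$ is at least
\begin{equation}\label{eq:first}
c\alpha-\sum_k|V_k|\frac{t_k-1}{t_k}=c\alpha-(v-1)+\sum_k\frac{|V_k|}{t_k}\ge1,
\end{equation}
so version~$1$ can be decoded.
\end{proof}

A single block gives the form of cost in~\eqref{eq:wc}. Blocks of size one with $t_k=c$ give the second algorithm of~\cite{Khab15}, of cost $(vc-v+1)/c^2$. The latter also solves the original problem: a common version $j\ge2$ is stored by all $c$ servers, and if there is no such version then~\eqref{eq:first} applies.

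\subsection{Choosing the Blocks}\label{sec:choice}
The gains come from mixing different thresholds $t_k$. Let $c,v\ge2$. (For $v=1$, the cost in~\eqref{eq:block} with no blocks is $1/c$, which is optimal.)

First, let $v=c+1$, where~\eqref{eq:wc} equals one. Take a block of size $c-1$ with threshold $2$, and a block of size one with threshold $c$. This gives
\[
\aext\le\frac12+\frac3{2c}-\frac1{c^2},
\]
while the lower bound $v/(c+v-1)$ is $\frac12+\frac1{2c}$. The construction~\eqref{eq:wc} is thus already suboptimal at $c=3$, $v=4$, where we obtain $8/9$.

Second, for general $v$, put $x=(c-1)/v$, $d=\lceil x\rceil$ and $y=(c-1)/d\le v$. Take a block of size $\min\{v-1,\lfloor y\rfloor\}\ge y-1$ with threshold $d+1$. Place each of the remaining versions in $\{2,\ldots,v\}$, of which there are at most $v-y$, in its own block with threshold $c$. Since $yd+1=c$, both terms of~\eqref{eq:block} are at most
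\[
\frac1c\Big(v-\frac{y-1}{d+1}\Big)=\frac1{d+1}+\frac{v-y}{c}\le\frac1x-\frac1{d(d+1)}.
\]
As $\frac{v}{c+v-1}=\frac1x-\frac1{x(x+1)}$ and $d<x+1$, we get
\[
\aext-\frac{v}{c+v-1}\le\frac1{x(x+1)}-\frac1{(x+1)(x+2)}\le\frac{2v^3}{(c-1)^3}.
\]
In comparison, when $c=t(v-1)$ and $t\le(v-1)/2$, the cost~\eqref{eq:wc} exceeds $v/(c+v-1)$ by $\frac{v-1-t}{t(t+1)(v-1)}$, which is of order $(v/c)^2$.

Third, write $\sigma=\sum_k1/t_k$. The second term of~\eqref{eq:block} equals
\begin{equation}\label{eq:sigma}
\frac1c\Big(1+\sum_k|V_k|\frac{t_k-1}{t_k}\Big)\le\frac{1+(c-1)\sigma}{c},
\end{equation}
so the cost is below one whenever $\sigma<1$. The thresholds $2,3,7,43$ have $\sigma=1805/1806$. Since $\lfloor(c-1)/(t_k-1)\rfloor\ge c/(t_k-1)-1$, their blocks can hold at least $\frac{71}{42}c-4$ versions. Counting version~$1$ as well, we conclude that
\begin{equation}\label{eq:169}
\aext<1\qquad\text{whenever }v\le1.69c-3.
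\end{equation}
These thresholds begin Sylvester's sequence, which plays a similar role in harmonic bin packing~\cite{LeeL85}.

\section{Lower Bounds for the Extended Problem}
In the extended problem, the index of the decoded version may depend on the messages. This is handled in~\cite{WangC18} with auxiliary variables of bounded range. We use the same idea in the following form.

\begin{lemma}\label{lem:limit}
Suppose $\alpha$ is achievable for the extended problem. Then there is a function $H$ on sets of the variables $W_i$ and $X_s^p$, which is a limit of normalized joint entropies, such that:
\begin{enumerate}
\item[(a)] $H(W_A)=|A|$ for all $A\subseteq[v]$;
\item[(b)] $H(X_s^p\mid W_p)=0$ and $H(X_s^p)\le\alpha$ for all $s$ and $p$;
\item[(c)] if $P$ lists the contents of $c$ distinct servers whose profiles have a common element, then $H(W_i\mid P)=0$ for some $i$.
\end{enumerate}
\end{lemma}

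\begin{proof}
Consider a code in a sequence achieving $\alpha$. For each message tuple, and for each choice of $c$ servers and profiles with a common element, record an index $i$ such that the reader returns $W_i$. The number of possible records of a tuple is bounded by a constant $K$ depending only on $n,c,v$. Hence some set of at least $2^{vB}/K$ tuples share a record. Let $W_{[v]}$ be uniform on this set. Then (c) holds, $H(W_i)\le1$, and $H(W_{[v]})\ge v-(\log_2K)/B$. The normalized joint entropies are bounded and finite in number, so they all converge along a subsequence. The limit satisfies (a)--(c).
\end{proof}

The chain rule and the nonnegativity of conditional entropy and conditional mutual information pass to the limit, so we compute with $H$ as usual. Define the \emph{share} of version $i$ in $X_s^p$ by
\[
b(s,p,i)=H(X_s^p\mid W_{[v]\setminus\{i\}}).
\]
It is at most $\alpha$, and it is zero if $i\notin p$. By (a) and (b), $H(X_s^p\mid W_A)=H(X_s^p\mid W_{A\cap p})$ for every $A$. Therefore
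\begin{equation}\label{eq:share}
b(s,p,i)=H(X_s^p\mid W_{U\setminus\{i\}})\qquad\text{whenever }p\subseteq U\subseteq[v].
\end{equation}

\subsection{Arbitrary Codes}
\begin{proposition}\label{prop:rep}
If $c\ge2$, $n\ge2c-1$ and $v\ge8(c-1)$, then $\aext=1$. That is, replication is optimal.
\end{proposition}

As in~\cite{Khab15}, we select profiles one at a time and withhold a version before it becomes decodable. Our profiles, however, need not be nested. We select them in decreasing order of their largest share, in the spirit of first-fit decreasing~\cite{JDUGG74}, and find a common version afterwards by counting.

\begin{proof}
A code for $v$ versions is also a code for fewer versions: let the extra versions repeat the last one, and never deliver them. So assume $v=8(c-1)$. Suppose that some $\alpha<1$ is achievable, and let $H$ be given by Lemma~\ref{lem:limit}.

We maintain a list $P$ of server contents, initially empty, and a set $U$ of \emph{open} versions, initially $[v]$. To \emph{close} a version is to remove it from $U$. In terms of the current $P$ and $U$, define a potential $\Phi$ and the \emph{load} $L(j)$ of each open version $j$ by
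\[
\Phi=I(P;W_U),\qquad L(j)=I(P;W_j\mid W_{U\setminus\{j\}})=1-H(W_j\mid P,W_{U\setminus\{j\}}).
\]
Closing $j$ lowers $\Phi$ by exactly $L(j)$, by the chain rule. It does not increase any other load, because it only removes conditioning from the last entropy.

We perform $2c-1$ rounds. Round $r$ has three steps.
\begin{enumerate}
\item Among all unused servers $s$, all profiles $p\subseteq U$ with $|p|\ge v/2$, and all $i\in p$, choose a triple maximizing $b(s,p,i)$. Denote the maximum by $1-\delta_r$, and append $X_s^p$ to $P$.
\item Close $i$.
\item While some open version has load at least $\delta_r$, close one such version.
\end{enumerate}
The set of available triples shrinks from round to round, so $0<1-\alpha\le\delta_1\le\delta_2\le\cdots$. Put $\delta_0=\delta_1$.

First, we show that all the rounds can be carried out. Let $\Phi_r$ be the potential after round $r$, with $\Phi_0=0$, and let $e_r$ be the number of versions closed in Step~3 of that round. Step~1 raises $\Phi$ by at most $H(X_s^p)\le1$. After Step~1, \eqref{eq:share} gives
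\[
L(i)\ge I(X_s^p;W_i\mid W_{U\setminus\{i\}})=b(s,p,i)=1-\delta_r.
\]
Hence $\Phi_r\le\Phi_{r-1}+\delta_r-e_r\delta_r$. Since $\Phi_{r-1}\ge0$ and $\delta_r\ge\delta_{r-1}$, this implies
\[
\frac{\Phi_r}{\delta_r}\le\frac{\Phi_{r-1}}{\delta_{r-1}}+1-e_r.
\]
Summing gives $e_1+\cdots+e_r\le r$, so the first $r$ rounds close at most $2r$ versions. At the start of each of the $2c-1$ rounds, we therefore have $|U|\ge v-2(2c-2)=v/2$. An unused server also exists, as $n\ge2c-1$.

Next, we show that loads always stay below one. At the start of round $r$, every load is less than $\delta_{r-1}\le\delta_r$. Step~1 raises $L(j)$ by
\[
I(X_s^p;W_j\mid P,W_{U\setminus\{j\}})\le H(X_s^p\mid W_{U\setminus\{j\}})=b(s,p,j)\le1-\delta_r,
\]
where the last inequality holds by maximality if $j\in p$, and trivially otherwise. Steps~2 and~3 raise no load.

Now fix a version $j$, and consider $P$ and $U$ just before $j$ is closed, or at the end if it is never closed. Then $H(W_j\mid P,W_{U\setminus\{j\}})=1-L(j)>0$. Every content appended later has its profile inside $U\setminus\{j\}$, and so is determined by $W_{U\setminus\{j\}}$. The final list $P^*$ thus satisfies $H(W_j\mid P^*)>0$ for every $j$.

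On the other hand, the sizes of the chosen profiles sum to at least $(2c-1)v/2>(c-1)v$. Some version therefore belongs to $c$ of them. By Lemma~\ref{lem:limit}(c), $H(W_j\mid P^*)=0$ for some $j$, a contradiction.
\end{proof}

\subsection{Separate Causal Codes}
For the class of codes used in Proposition~\ref{prop:block}, the constant $1.69$ in~\eqref{eq:169} is nearly the best possible.

\begin{proposition}\label{prop:sep}
Let $n\ge c$, and suppose that separate causal codes achieve $\alpha\in(0,1)$ for the extended problem. Then $v\le1.7c$. Moreover, with $t=\lceil1/\alpha\rceil$ and $\beta=\alpha-1/t$,
\begin{equation}\label{eq:sep}
\frac vc\le\frac1{t-1}+\frac{\beta}{1-\beta}.
\end{equation}
\end{proposition}

The proof combines a deletion process modeled on deferred acceptance~\cite{GaleS62} with a weight function adapted from the analysis of first-fit bin packing~\cite{JDUGG74}.

\begin{proof}
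Apply Lemma~\ref{lem:limit} to the given sequence of codes. For a separate code, the number of values of $X_s^p$ is the product of the numbers of values of its components. Hence $\sum_ib(s,p,i)\le\alpha$. For a causal code, $b(s,p\setminus\{j\},i)\ge b(s,p,i)$ whenever $j\ne i$.

Take $c$ servers, and start with $p_s=[v]$ for each of them. While some version $i$ has $\sum_sb(s,p_s,i)\ge1$, find a server with the smallest share of $i$ among those whose profiles contain $i$, and delete $i$ from its profile. This process terminates. At the end, the contents $P$ of the servers satisfy
\[
H(W_i\mid P)\ge1-I(P;W_i\mid W_{[v]\setminus\{i\}})\ge1-\sum_sb(s,p_s,i)>0
\]
for every $i$. By Lemma~\ref{lem:limit}(c), the final profiles have no common element, so every version was deleted at least once.

For any integer $t\ge2$ and any $0\le\beta\le1/t$, define
\[
g(x)=\max\{0,\min\{x,1/t\}-\beta\},\qquad w(x)=\frac1{1-\beta}\Big(x+\frac{g(x)}{t-1}\Big).
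\]
The \emph{weight} $w$ is nonnegative and nondecreasing on $x\ge0$, and $w(1/t)=1/(t-1)$. It has two further properties.

\emph{(W1) Nonnegative numbers with sum at most $1/t+\beta$ have total weight at most $\frac1{t-1}+\frac\beta{1-\beta}$.} Indeed, their $g$-values sum to at most $1/t-\beta$. This is clear if at most one $g$-value is positive, and otherwise the sum is at most $(1/t+\beta)-2\beta$. The total weight is therefore at most $w(1/t)+\beta/(1-\beta)$.

\emph{(W2) If numbers $x_1\ge\cdots\ge x_m\ge y\ge0$ are all less than $1/(t-1)$ and sum to at least one, then $\sum_{k=1}^mw(x_k)\ge1$.} Indeed, the hypotheses force $m\ge t-1$. If $y\ge1/t$, each $w(x_k)$ is at least $1/(t-1)$. If $y<1/t$, then $g(x_k)\ge g(y)\ge y-\beta$, and the total weight is at least $(1-y+g(y))/(1-\beta)\ge1$.

Now take $t$ and $\beta$ as in the statement, so that all shares are at most $\alpha<1/(t-1)$. By (W2), just after the last deletion of a version, its remaining shares have total weight at least one. By causality, these shares cannot decrease afterwards. The total weight of all the final shares is thus at least $v$. By (W1), each server contributes at most $\frac1{t-1}+\frac\beta{1-\beta}$. This proves~\eqref{eq:sep}.

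To prove $v\le1.7c$, use instead the function $w$ with $t=3$ and $\beta=1/6$ on $[0,1/2)$, and give weight one to every $x\ge1/2$. This weight is nondecreasing, since $w(1/2)=0.7$. Just before a deletion, at least two servers hold the version, because $\alpha<1$. So a largest share survives. If it is at least $1/2$, it has weight one, and otherwise (W2) applies. The total final weight is again at least $v$. A server with a share of at least $1/2$ contributes at most $1+0.7$, by (W1) applied to its other shares. Any other server contributes at most $1.5$, since $g(x)\le x/4$ and hence $w(x)\le1.5x$.
\end{proof}

The bound~\eqref{eq:sep} is asymptotically tight at infinitely many ratios. Fix integers $t\ge2$ and $u>t(t-1)$, and let $c\to\infty$ with $v/c\to\frac1{t-1}+\frac1{u-1}$. Use two blocks with thresholds $t$ and $u$, together with $o(c)$ blocks of size one and threshold $c$. By~\eqref{eq:block} and~\eqref{eq:sigma}, the cost tends to $1/t+1/u$. By~\eqref{eq:sep}, separate causal codes cannot achieve $1/t+\beta$ for any fixed $0\le\beta<1/u$ once $c$ is large. The optimal cost within this class therefore tends to $1/t+1/u$.

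\section{Conclusion}
For the original problem with $n>c$, the better of replication and Khabbazian's second algorithm is exactly optimal. Our proof needs a spare server and does not cover $n=c$. For the extended problem with $n\ge2c-1$, replication becomes optimal at a number of versions that is linear in $c$. Asymptotically, the constant lies between $1.69$ and $8$ for arbitrary codes, and between $1.69$ and $1.7$ for separate causal codes. We have not determined this constant, nor the value of $\aext$ for all $c$ and $v$.

\begin{thebibliography}{10}

\bibitem{WangC14a}
Z.~Wang and V.~R. Cadambe, ``Multi-version coding in distributed storage,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.

\bibitem{WangC14b}
Z.~Wang and V.~R. Cadambe, ``On multi-version coding for distributed storage,'' in \emph{Proc. Allerton Conf. Commun., Control, Comput.}, 2014.

\bibitem{WangC18}
Z.~Wang and V.~R. Cadambe, ``Multi-version coding---An information-theoretic perspective of consistent distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018. Theorem numbers refer to arXiv:1506.00684.

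\bibitem{Khab15}
M.~Khabbazian, ``Multi-version coding,'' arXiv:1503.06479, 2015.

\bibitem{AliC17}
R.~E. Ali and V.~R. Cadambe, ``Harnessing correlations in distributed erasure-coded key-value stores,'' arXiv:1708.06042, 2017.

\bibitem{AliCLT18}
R.~E. Ali, V.~R. Cadambe, J.~Llorca, and A.~M. Tulino, ``Fundamental limits of erasure-coded key-value stores with side information,'' arXiv:1805.04337, 2018.

\bibitem{Han78}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inform. Control}, vol.~36, 1978.

\bibitem{LeeL85}
C.~C. Lee and D.~T. Lee, ``A simple on-line bin-packing algorithm,'' \emph{J. ACM}, vol.~32, 1985.

\bibitem{JDUGG74}
D.~S. Johnson, A.~Demers, J.~D. Ullman, M.~R. Garey, and R.~L. Graham, ``Worst-case performance bounds for simple one-dimensional packing algorithms,'' \emph{SIAM J. Comput.}, vol.~3, 1974.

\bibitem{GaleS62}
D.~Gale and L.~S. Shapley, ``College admissions and the stability of marriage,'' \emph{Amer. Math. Monthly}, vol.~69, 1962.

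\end{thebibliography}

\end{document}
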